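# Near-Optimal Planning for Factored POMDPs using Belief State Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

McAllester and Singh showed that planning with simplified belief states is near-optimal up to an error determined by the simplifier. We remove this error under the same accuracy and mixing assumptions. Our planner reaches any desired accuracy, at all times, with a number of one-step inference operations that is independent of the numbers of states and observations. The inaccuracy of the simplifier affects only the running time, through an exponent that is optimal up to a logarithmic factor when the mixing time is at least the horizon.

## 1 INTRODUCTION

An agent in a partially observable Markov decision process (POMDP) can base its decisions on its belief state, the distribution of the hidden state given what it has done and seen. The sparse sampling method of Kearns, Mansour and Ng [8] turns the ability to update belief states into near-optimal planning. Its search tree is exponential in the horizon but independent of the number of observations. In a factored POMDP with $n$ binary state variables, however, a single belief state has $2^n$ entries.

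Boyen and Koller [1] proposed simplifying the belief state after every update, for example to a product of marginals over a few classes of variables. If each simplification adds at most $\epsilon$ to the KL-divergence from the truth, and the process mixes at rate $\eta$, then the expected divergence stays below $\epsilon/\eta$. McAllester and Singh [11] ran sparse sampling on these simplified states. With discount factor $\gamma$ and rewards at most $R_{\max}$, they bounded the loss at every time by

$$\delta+\frac{3R_{\max}}{(1-\gamma)^2}\sqrt{\frac{2\epsilon}{\eta}}.$$

More search reduces $\delta$, but it does not reduce the second term.

Later analyses of a fixed approximation, such as value-directed projection [13] and approximate information states [16], also leave a term determined by the approximation. Methods whose error tends to zero need something else. Finite window policies [7] use exact inference across the window. Particle planners [10] avoid direct dependence on the number of states, but their cost depends on a uniform bound on the ratio of posterior to prior probability. This ratio is exponential in $n$ when observations are informative about many variables. Ng, Peshkin and Pfeffer [12] combined particles with simplification and evaluated the combination empirically.

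Here we keep the simplifier fixed and correct its errors by sampling. We draw state trajectories backward in time from the simplified belief states, and weight them to undo the simplifications. Backward sampling [4], its use as a proposal over a window [3], truncated weights [6], weights raised to a power [9], and the link between sample size and KL-divergence [2] are all known. The idea that a crude guide can yield an accurate sampler goes back to Sinclair and Jerrum [15]. Its recent versions [5, 14] assume uniform or moment bounds on likelihood ratios, and their cost grows with the length of the sequence.

Our setting provides only a bound on the mean of a logarithm, and only under the true belief state. We also need a cost that does not grow with time. The main new step is to turn the correction on gradually across a window, at the mixing rate. One potential function then shows both that the corrected belief state is nearly exact and that it is not too hard to sample.

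In summary, we replace the bound above by $\delta$ alone. We also sharpen the analysis of the original planner, and show by lower bounds that both the correction and its exponential cost are necessary. Our results give one answer to the question in [11] of when planning can be polynomial in the number of state variables.

## 2 Problem Definition and Notation

The sets of states, actions and observations are finite, and $A$ is the set of actions. Transitions and observations have probabilities $P(s'|a,s)$ and $P(o|s')$. Rewards satisfy $0\le R_s\le R_{\max}$, and $V_{\max}=R_{\max}/(1-\gamma)$. The initial state $s_0$ is known. We write $D$ for KL-divergence and $\mathrm{TV}$ for half the $\mathcal L_1$-distance. Logarithms are natural. A bound of $\epsilon$ bits, as in [11], implies a bound of $\epsilon$ in these units.

A history $\rho$ is a sequence of pairs $\langle a,o\rangle$. It is *possible* if its observations have positive probability given its actions. For a belief state $\phi$, let $P(o|a,\phi)$ be the law of the next observation and $\mathsf U(\phi,\langle a,o\rangle)$ the Bayesian update. The true belief state is $\beta(\rho)$. Given a simplifier $\mathsf S$, define

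$$\tilde\beta(\rho;\langle a,o\rangle)=\mathsf U(\hat\beta(\rho),\langle a,o\rangle),\qquad \hat\beta(\rho;\langle a,o\rangle)=\mathsf S(\tilde\beta(\rho;\langle a,o\rangle)).$$

We take $\hat\beta(\emptyset)$ to be the point mass at $s_0$, which every product of marginals represents exactly. The *simplified MDP* $\hat M$ has histories as states, and computes rewards and observation probabilities from $\hat\beta$. Its values are written $\hat V$, and true values are written $V$.

Along a history, subscripts denote time. Thus $\langle a_j,o_j\rangle$ is the $j$th pair, $\rho_j$ is the prefix of length $j$, and $\beta_j=\beta(\rho_j)$. We put

$$p_j=P(o_j|a_j,\beta_{j-1}),\qquad \hat p_j=P(o_j|a_j,\hat\beta_{j-1}),\qquad w_j(s)=\tilde\beta_j(s)/\hat\beta_j(s).$$

For a continuation $\sigma$ of a given history, $P(\sigma)$ and $\hat P(\sigma)$ are the products of the $p_j$ and of the $\hat p_j$ along $\sigma$.

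We use the two assumptions of [1, 11]. The POMDP is *$\eta$-mixing* if $\sum_s\min(P(s|a,s_1),P(s|a,s_2))\ge\eta$ for all $a,s_1,s_2$. The simplifier is *KL-$\epsilon$-approximate* if $D(\beta_j\|\hat\beta_j)\le D(\beta_j\|\tilde\beta_j)+\epsilon$ on every possible history. By induction, $\tilde\beta_j$ and $\hat\beta_j$ are then positive wherever $\beta_j$ is, and the condition reads

$$E_{s\sim\beta_j}\log w_j(s)\le\epsilon.\tag{1}$$

Policies may use private randomness and memory. Running a policy in the true POMDP, with hidden states $s_j$, we define

$$\mathrm{Loss}_t=E\Big[V^*(\rho_t)-\sum_{k\ge0}\gamma^kR_{s_{t+k}}\Big].$$

This is the quantity $E_{|\rho|=t}|V^\mu(\rho)-V^*(\rho)|$ bounded in [11]. By telescoping and the Bellman equation,

$$\mathrm{Loss}_t=\sum_{k\ge0}\gamma^k\Delta_{t+k},\qquad \Delta_j=E[V^*(\rho_j)-R_{s_j}-\gamma V^*(\rho_{j+1})]\ge0.\tag{2}$$

We measure running time in *operations*. For an already computed $\phi=\hat\beta(\rho)$, each of the following counts as one.

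1. Compute $\mathsf S(\mathsf U(\phi,\langle a,o\rangle))$, sample from $P(\cdot|a,\phi)$, or compute the mean reward under $\phi$.
2. Sample from $\phi$, or evaluate $\phi$ or $\mathsf U(\phi,\langle a,o\rangle)$ at one state.
3. Given $a$ and $s'$, sample $s$ with probability proportional to $\phi(s)P(s'|a,s)$.
4. Evaluate $R_s$, or sample from or evaluate $P(\cdot|a,s)$ or $P(\cdot|s)$.

The planner of [11] uses only the first kind. The others are queries to the same two-slice network with prior $\phi$. A junction tree that performs the simplified update, as in [1], also answers them. Our other work is linear in the number of operations, with real arithmetic at unit cost.

## 3 The Planning Algorithm

Let $0<\delta\le V_{\max}$ and $\lambda=V_{\max}/\delta$. We assume $0<\eta\le1/2$, since a larger $\eta$ can be replaced by $1/2$. In the algorithm and its analysis we scale rewards so that $V_{\max}=1$. The parameters are

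$$\xi=\frac1{1000\lambda},\qquad H=\Big\lceil\frac{\log(1/\xi)}{1-\gamma}\Big\rceil,\qquad L=\Big\lceil\frac2\eta\log\Big(2+\frac{2\epsilon}{\eta\xi^2}\Big)\Big\rceil,$$

$$K=\Big\lceil\frac H\xi\, e^{\epsilon(L+H)/\xi}\Big\rceil,\qquad\alpha=\frac\xi{H^2},\qquad N=CK^{19},$$

where $C$ is the least positive integer with $3(|A|C)^He^{-C\alpha^2/2}\le\alpha$. Note that $C\ge2$ and $K\ge1000$. We have not tried to optimize constants.

Time is divided into epochs of length $J=\lfloor1/(1-\gamma)\rfloor$. Consider the epoch that starts at time $t$ with history $\rho$. A *node* is a continuation $\sigma$ of $\rho$ with $|\sigma|\le H$ and $\hat P(\sigma)>0$. Put

$$u=\max(0,t-L),\qquad\theta_j=(1-\eta)^{L-(t-j)}\quad(u\le j\le t).$$

A *backward pass* at a node of length $k$ first draws $x_{t+k}$ from $\hat\beta_{t+k}$. Then, for $j=t+k,\dots,u+1$, it draws $x_{j-1}$ with probability proportional to $\hat\beta_{j-1}(x_{j-1})P(x_j|a_j,x_{j-1})$. If all these products vanish, it draws from $\hat\beta_{j-1}$. The pass has a past weight and a future weight,

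$$W=\prod_{j=u+1}^tw_j(x_j)^{1-\theta_j},\qquad W'=\prod_{j=t+1}^{t+k}w_j(x_j).$$

Thus a simplification made about $L$ steps ago is hardly corrected, while a recent one is corrected almost fully.

At the start of the epoch the algorithm makes $K^2$ passes at the empty node and stores the largest value $\hat z$ of $W$. If $\hat z=0$, it acts arbitrarily during the epoch. Otherwise define, for a pass at $\sigma$,

$$X=\min(WW'/\hat z,\,2K^3),\qquad g(\sigma)=E[X],\qquad r(\sigma)=E[XR_{x_{t+k}}].$$

The procedure $\mathrm{Search}(\sigma,a)$ returns $0$ if $|\sigma|=H-1$. Otherwise it does the following.

1. Draw $N$ observations independently from $P(\cdot|a,\hat\beta(\rho;\sigma))$, giving children $\sigma_1,\dots,\sigma_N$.
2. Make $N$ passes at each child, giving sample means $\hat g_i$ and $\hat r_i$ for $g(\sigma_i)$ and $r(\sigma_i)$. Let $\bar g$ be the average of the $\hat g_i$. Return $0$ if $\bar g=0$.
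3. Draw $C$ indices $i$ independently with probabilities proportional to $\hat g_i$. For each draw compute
$$\hat F=\min\{2\hat g_i,\ \hat r_i+\gamma\max_{a'}\mathrm{Search}(\sigma_i,a')\}.$$
4. Return the average of $\bar g\hat F/\hat g_i$ over the $C$ draws.

When the history since the start of the epoch is $\sigma$, the agent takes an action maximizing $\mathrm{Search}(\sigma,a)$. Only $C$ of the $N$ children are expanded, so $N$ is not raised to the power $H$ in the running time.

## 4 Summary of the Analysis

Let $\mathcal A^\delta$ be sparse sampling run in $\hat M$. By [8], it satisfies $\hat V^{\mathcal A^\delta}(\rho)\ge\hat V^*(\rho)-\delta$ at every history. The result we improve is the following.

**Theorem 1 (McAllester and Singh)** *For an $\eta$-mixing POMDP and a KL-$\epsilon$-approximate simplifier, $\mathcal A^\delta$ has $\mathrm{Loss}_t\le\delta+\frac{3V_{\max}}{1-\gamma}\sqrt{2\epsilon/\eta}$ for all $t$.*

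Below, $c$ is an absolute constant and

$$\tau=\max\Big(\frac1\eta,\frac1{1-\gamma}\Big),\qquad\ell=\log\big(\lambda(2+\epsilon/\eta)\big),\qquad\mathcal T=(2|A|H\lambda)^{cH}.$$

The factor $\mathcal T$ has the same form as the size of the tree searched by $\mathcal A^\delta$. Our main result is proved in section 5.

**Theorem 2** *(Tracking Near Optimality) For any $\eta$-mixing POMDP and any KL-$\epsilon$-approximate simplifier, the algorithm of section 3 satisfies*

$$\mathrm{Loss}_t\le\delta\quad\text{for all }t\ge0.$$

*It uses at most $\mathcal T\,\tau\ell\,\exp(c\,\epsilon\tau\lambda\ell)$ operations per step.*

There is no requirement that $\epsilon$ be small. Section 6 gives a version without mixing.

**Theorem 3** *(Drifting Near Optimality) For any POMDP, any KL-$\epsilon$-approximate simplifier and any $t_0\ge0$, a variant of the algorithm has $\mathrm{Loss}_t\le\delta$ for all $t\le t_0$. It uses at most $\mathcal T\,(t_0+1)\exp(c\,\epsilon\lambda(t_0+H))$ operations per step.*

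Suppose that $\gamma$ and $\lambda$ are fixed, and that $|A|$ and the time for one operation are polynomial in the number $n$ of state variables. Then theorem 3 gives polynomial-time $\delta$-optimal planning from the initial state whenever $\epsilon=O(\log n)$. Theorem 2 gives it at all times whenever $\epsilon/\eta$ is bounded and $1/\eta$ is polynomial. Neither statement needs the reward to be a sum of local terms.

Section 7 examines what can be done inside $\hat M$.

**Theorem 4** *(Planning without Correction) Under the assumptions of theorem 1, $\mathcal A^\delta$ satisfies*

$$\mathrm{Loss}_t\le\delta+V_{\max}\sqrt{2\epsilon\Big(\min\Big(t,\frac1\eta\Big)+\frac\gamma{1-\gamma}\Big)}.$$

*Conversely, for all $\epsilon,\eta,\gamma$ there are two POMDPs that satisfy these assumptions and have the same $\hat M$, such that for every policy and every $t\ge1/\eta$, one of them has $\mathrm{Loss}_t\ge0.3\,\gamma V_{\max}\min(1,\sqrt{\epsilon/\eta})$.*

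Since $\frac1\eta+\frac\gamma{1-\gamma}\le\frac1{\eta(1-\gamma)}$, the error term is smaller than that of theorem 1 by a factor of at least $3/\sqrt{1-\gamma}$. Section 8 bounds the cost of any correction from below.

**Theorem 5** *(Cost of Correction) Let $\eta\le1/2\le\gamma$, $\lambda\ge800$ and $m=\lfloor\epsilon\lambda/(400\eta)\rfloor\ge1$. There is a family of $\eta$-mixing POMDPs, each with a KL-$\epsilon$-approximate two-class product of marginals, with the following property. Any planner that accesses the model only through operations, and has $\mathrm{Loss}_t\le\delta$ for all $t$ on every member, needs more than $2^m/(16\tau)$ operations per step in the worst case.*

When $\eta\le1-\gamma\le1/2$ we have $\tau=1/\eta$, and the bounds fit together. The worst-case relative error of planning in $\hat M$ is of order $\min(1,\sqrt{\epsilon/\eta})$. Correction reduces this to its square while the exponential factor in theorem 2 is still polynomial in $\lambda$. For higher accuracy, the exponent in theorem 2 is optimal up to a factor $O(\ell)$.

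## 5 Tracking Near Optimality

In this section we prove theorem 2. We first show that the past weights give an almost exact belief state. We then show that capping the weights loses little, and finally transfer the values found by the search to the true POMDP.

We start from the contraction theorem of [1], which says that a transition of an $\eta$-mixing process multiplies KL-divergence by at most $1-\eta$. By the chain rule it takes the following form, valid also for $\eta=0$.

**Lemma 6 (Boyen and Koller)** *For any action $a$ and belief states $\phi,\psi$ with $D(\phi\|\psi)<\infty$,*

$$E_{o\sim P(\cdot|a,\phi)}\Big[\log\frac{P(o|a,\phi)}{P(o|a,\psi)}+D\big(\mathsf U(\phi,\langle a,o\rangle)\,\|\,\mathsf U(\psi,\langle a,o\rangle)\big)\Big]\le(1-\eta)D(\phi\|\psi).$$

*Consequently $E\,D(\beta_t\|\hat\beta_t)\le\epsilon\min(t,1/\eta)$ under any policy.*

Fix an epoch starting at time $t$. Let $Q_j$ be the law of $(x_u,\dots,x_j)$ in a backward pass started at time $j$.

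**Lemma 7** *If $\hat\beta_j(x_j)>0$, then*

$$\hat p_j\,w_j(x_j)\,Q_j(x_u,\dots,x_j)=Q_{j-1}(x_u,\dots,x_{j-1})\,P(x_j|a_j,x_{j-1})P(o_j|x_j).$$

**Proof:** Let $y=\sum_s\hat\beta_{j-1}(s)P(x_j|a_j,s)$, so that $\hat p_j\tilde\beta_j(x_j)=yP(o_j|x_j)$. If $y=0$, both sides vanish. Otherwise $Q_j=\hat\beta_j(x_j)Q_{j-1}P(x_j|a_j,x_{j-1})/y$, and the identity follows. □

Write $Q=Q_t$ and $z=E_QW$. Let $\pi=QW/z$ be the corrected law of the past, and let $b$ be the law of $x_t$ under $\pi$.

**Lemma 8** *(Gradual Correction Lemma) Under any policy,*

$$E\,D(\beta_t\|b)\le\xi^2,\qquad E\,D(\pi\|Q)\le2\epsilon L,\qquad E\,D(\beta_t\|\hat\beta_t)\le\epsilon L.$$

**Proof:** The last bound follows from lemma 6 and $L\ge1/\eta$.

For $u\le j\le t$, let $W_j=\prod_{i=u+1}^jw_i(x_i)^{1-\theta_i}$ and $z_j=E_{Q_j}W_j$. Let $b_j$ be the law of $x_j$ under $Q_jW_j/z_j$. Put $\omega_j=1/(1-\theta_j)$ and define

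$$\Phi_j=D(\beta_j\|b_j)+\log\frac{\|W_j\|_{\omega_j}}{z_j},$$

where norms of $W_j$ are taken under $Q_j$. Both terms are nonnegative. Since $W_u=1$, we have $\Phi_u=D(\beta_u\|\hat\beta_u)$. We will show that, given the history to time $j-1$ and the action $a_j$,

$$E\,\Phi_j\le(1-\eta)\Phi_{j-1}+\theta_j\epsilon.\tag{3}$$

Let $q_j=P(o_j|a_j,b_{j-1})$ and $\tilde b_j=\mathsf U(b_{j-1},\langle a_j,o_j\rangle)$. For $s$ in the support of $\beta_j$, lemma 7 gives

$$z_jb_j(s)=z_{j-1}\,\frac{q_j}{\hat p_j}\,\tilde b_j(s)\,w_j(s)^{-\theta_j}.$$

By induction these quantities are all positive. Take logarithms, average under $\beta_j$, and use (1). Writing $\omega=\omega_j$, we get

$$\Phi_j\le D(\beta_j\|\tilde b_j)+\theta_j\epsilon+\log\frac{\hat p_j\|W_j\|_\omega}{q_jz_{j-1}}.\tag{4}$$

Next, $W_j^\omega=W_{j-1}^\omega w_j(x_j)$. Summing lemma 7 over paths and possible observations therefore gives

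$$\sum_{o_j}\hat p_j\|W_j\|_\omega^\omega\le\|W_{j-1}\|_\omega^\omega.$$

Apply Jensen's inequality under the true law $p_j$ of $o_j$, and divide by $\omega$:

$$E\log\|W_j\|_\omega\le\log\|W_{j-1}\|_\omega+\frac1\omega E\log\frac{p_j}{\hat p_j}.$$

The last expectation is a divergence, hence nonnegative, so we may replace $1/\omega$ by $1$. Substitution in (4) yields

$$E\,\Phi_j\le E\Big[D(\beta_j\|\tilde b_j)+\log\frac{p_j}{q_j}\Big]+\log\frac{\|W_{j-1}\|_\omega}{z_{j-1}}+\theta_j\epsilon.$$

By lemma 6, the first term is at most $(1-\eta)D(\beta_{j-1}\|b_{j-1})$. For the second, $\theta_j=(1-\eta)\theta_{j-1}$ means that $1/\omega=\eta+(1-\eta)/\omega_{j-1}$. Hölder's inequality then gives

$$\|W_{j-1}\|_\omega\le z_{j-1}^{\,\eta}\,\|W_{j-1}\|_{\omega_{j-1}}^{1-\eta}.$$

This proves (3).

Divide (3) by $\theta_j$ and iterate. Either $u=0$ and $\Phi_u=0$, or $\theta_u=1$ and $E\,\Phi_u\le\epsilon/\eta$. In both cases

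$$E\,\Phi_t\le\theta_t\,\epsilon(L+1/\eta).\tag{5}$$

The right side is at most $(\epsilon/\eta)(1+\eta L)e^{-\eta L}\le(2\epsilon/\eta)e^{-\eta L/2}\le\xi^2$, which proves the first bound. Finally, by Jensen's inequality,

$$\log\frac{\|W\|_{\omega_t}}z=\frac1{\omega_t}\log E_\pi(W/z)^{\omega_t-1}\ge\theta_tD(\pi\|Q).$$

Hence (5) gives $E\,D(\pi\|Q)\le\epsilon(L+1/\eta)\le2\epsilon L$. □

To control the cap on the weights we need a tail bound.

**Lemma 9** *If $Ee^{-Y}\le1$, then $\Pr(Y>\log K)\le2E[Y]/\log K$.*

**Proof:** The variable $Y-1+e^{-Y}$ is nonnegative and has mean at most $E[Y]$. Since $\log K\ge2$, it exceeds $\frac12\log K$ whenever $Y>\log K$. Apply Markov's inequality. □

Define the following function of $\rho$:

$$\kappa=\mathrm{TV}(\beta_t,b)+\pi(W>Kz)+\frac{2(D(\beta_t\|\hat\beta_t)+\epsilon H)}{\log K}+\frac1K.$$

Lemma 9, applied to $Y=\log(W/z)$ under $\pi$, bounds the second term by $2D(\pi\|Q)/\log K$. Lemma 8, Pinsker's inequality and the choice of $K$ now give

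$$E\kappa\le\xi+4\xi+2\xi+\xi=8\xi.\tag{6}$$

Fix a possible $\rho$, and run a deterministic optimal policy from it in the true POMDP. Let

$$\chi(s)=\min\{\beta_t(s),\ \pi(x_t=s,\ W\le Kz)\}.$$

Using an independent coin, *mark* the run with probability $\chi(s_t)/\beta_t(s_t)$. Put $W'_k=\prod_{j=t+1}^{t+k}w_j(s_j)$. Let $\mathcal E_k$ be the event that the run is marked and $W'_k\le K^2$.

**Lemma 10** *For every stopping time $\zeta\le H$ of the observations in this run, $\Pr(\mathcal E_\zeta^c)\le\kappa$.*

**Proof:** The run is unmarked with probability $1-\sum_s\chi(s)$, which is at most the sum of the first two terms of $\kappa$. Let

$$Y=\log W'_\zeta+\log\big(\beta_t(s_t)/\hat\beta_t(s_t)\big).$$

The event $\zeta\ge k$ is determined by the observations before time $t+k$. So (1) gives $E[Y]\le D(\beta_t\|\hat\beta_t)+\epsilon H$.

Consider a stopped continuation $\sigma$ together with a sequence of hidden states, of positive joint probability. By lemma 7, this probability times $e^{-Y}$ equals $\hat P(\sigma)$ times the probability that a pass at $\sigma$ produces those states. No stopped continuation extends another, so $Ee^{-Y}\le\sum_\sigma\hat P(\sigma)\le1$.

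Lemma 9 now bounds $\Pr(Y>\log K)$ by the third term of $\kappa$. By Markov's inequality, $\hat\beta_t(s_t)/\beta_t(s_t)>K$ has probability at most $1/K$. Outside these two events, $W'_\zeta\le K^2$. □

The search estimates the following quantities. Let $F(\sigma)=0$ when $|\sigma|=H$, and otherwise

$$G(\sigma,a)=\hat E_o\,F(\sigma;\langle a,o\rangle),\qquad F(\sigma)=\min\{2g(\sigma),\ r(\sigma)+\gamma\max_aG(\sigma,a)\}.$$

Here $\hat E_o$ averages over the next observation in $\hat M$.

Let $P_b(\sigma)$ and $R_b(\sigma)$ be the probability of $\sigma$ and the mean reward after $\sigma$ when the POMDP is started from $b$. Define

$$Z(\sigma)=\frac z{\hat z}\cdot\frac{P_b(\sigma)}{\hat P(\sigma)}.$$

Iterating lemma 7 shows that, whenever $\hat\beta_j(x_j)>0$ for all $j>t$,

$$\hat P(\sigma)\,Q_{t+k}(x)\,WW'=z\,\pi(x_u,\dots,x_t)\prod_{j=t+1}^{t+k}P(x_j|a_j,x_{j-1})P(o_j|x_j).\tag{7}$$

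A pass produces no other paths. From this and the definition of $Z$ we get

$$g(\sigma)\le Z(\sigma),\qquad r(\sigma)\le Z(\sigma)R_b(\sigma),\qquad\hat E_oZ(\sigma;\langle a,o\rangle)\le Z(\sigma).\tag{8}$$

**Lemma 11** *If $\hat z\ge z/2$, then $F(\emptyset)/Z(\emptyset)\ge V^*(\rho)-\xi-3\kappa$.*

**Proof:** Let $Z^*(\sigma)=Z(\emptyset)P(\sigma)/\hat P(\sigma)$. The cap in $X$ is inactive on paths with $W\le Kz$ and $W'\le K^2$. Sum (7) over these paths and use the definition of $\chi$. Every true state sequence satisfies the positivity condition in (7). So, at any node of length $k$ that the optimal run can reach,

$$g(\sigma)\ge Z^*(\sigma)\Pr(\mathcal E_k|\sigma),\qquad r(\sigma)\ge Z^*(\sigma)E[R_{s_{t+k}}1_{\mathcal E_k}|\sigma].\tag{9}$$

Let $\zeta$ be the first $k<H$ at which $\Pr(\mathcal E_k|\sigma)<1/2$, or $H$ if there is none. By lemma 10, $\Pr(\zeta<H)\le2\Pr(\mathcal E_\zeta^c)\le2\kappa$. For nodes reached no later than $\zeta$, define

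$$v(\sigma)=E\Big[\sum_{k=|\sigma|}^{\zeta-1}\gamma^{k-|\sigma|}R_{s_{t+k}}1_{\mathcal E_k}\ \Big|\ \sigma\Big]\in[0,1].$$

We claim that $Z^*v\le F$, by backward induction. At a stopping node, $v=0$. At an earlier node, (9) gives $Z^*v\le Z^*\le2g$. Also, (9) and the induction hypothesis give $Z^*(\sigma)v(\sigma)\le r(\sigma)+\gamma G(\sigma,a)$ for the optimal action $a$. This proves the claim.

Using lemma 10 again at each fixed time,

$$v(\emptyset)\ge V^*(\rho)-\gamma^H-\Pr(\zeta<H)-\sum_{k<H}(1-\gamma)\gamma^k\Pr(\mathcal E_k^c)\ge V^*(\rho)-\xi-3\kappa.\qquad□$$

The next lemma is proved in the appendix. Put $\mathrm{err}(\sigma)=\alpha Z(\sigma)+5K^{-6}$.

**Lemma 12** *Fix $\hat z>0$ and a node with $|\sigma|<H$. With probability at least $1-\alpha$, every action $a$ satisfies*

$$|\mathrm{Search}(\sigma,a)-G(\sigma,a)|\le(H-1-|\sigma|)\,\mathrm{err}(\sigma).$$

Let $\mu$ be the policy that starts the epoch as the algorithm does but continues it for $H$ steps. It acts arbitrarily afterwards, and also wherever $\hat P(\sigma)=0$.

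**Lemma 13** *(Value Transfer Lemma) $E[V^*(\rho)-V^\mu(\rho)]\le70\xi$.*

**Proof:** Fix $\rho$, and call $\hat z$ *good* if $z/2\le\hat z\le K^3z$. Since $E\hat z\le K^2z$, the upper bound fails with probability at most $1/K\le\xi$.

We always have $\pi(W<z/2)\le1/2$. If $\kappa\le1/4$, the event $z/2\le W\le Kz$ therefore has $\pi$-probability at least $1/4$, and so $Q$-probability at least $1/(4K)$. All $K^2$ passes miss it with probability at most $e^{-K/4}\le\xi$. Whatever the value of $\kappa$, then, $\hat z$ is good except with probability $4\kappa+2\xi$.

Fix a good $\hat z$. By lemma 12 and the bound $0\le G\le2Z$, the action $a$ chosen at $\sigma$ satisfies

$$E_aG(\sigma,a)\ge\max_{a'}G(\sigma,a')-2H\,\mathrm{err}(\sigma).$$

Let $V_b(\sigma)$ be the value of $\mu$ after $\sigma$ in the POMDP started from $b$, taken to be zero if $P_b(\sigma)=0$. Rewards are nonnegative, so (8) gives

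$$(ZV_b)(\sigma)\ge r(\sigma)+\gamma E_a\hat E_o\,(ZV_b)(\sigma;\langle a,o\rangle).$$

By (8), the mean of $\mathrm{err}$ over the children of $\sigma$ is at most $\mathrm{err}(\sigma)$. Backward induction thus yields

$$(ZV_b)(\sigma)\ge F(\sigma)-2H(H-|\sigma|)\,\mathrm{err}(\sigma).$$

Since $Z(\emptyset)\ge K^{-3}$, lemma 11 gives

$$V_b(\emptyset)\ge V^*(\rho)-\xi-3\kappa-2H^2(\alpha+5K^{-3})\ge V^*(\rho)-4\xi-3\kappa.$$

The value of a fixed policy is linear in the initial distribution and lies in $[0,1]$. Starting from $\beta_t$ instead of $b$ therefore costs at most $\mathrm{TV}(\beta_t,b)\le\kappa$. Adding the probability that $\hat z$ is not good, we get $V^*(\rho)-V^\mu(\rho)\le6\xi+8\kappa$. Now use (6). □

We can now prove theorem 2. The algorithm agrees with $\mu$ for the $J\le H$ steps of the epoch, and $\gamma^{J-1}\ge1/e$. By (2) and lemma 13, the $\Delta_j$ in any one epoch sum to at most $70e\xi$. Since $\gamma^J\le e^{-1/2}$, at every time we have

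$$\mathrm{Loss}_t\le70e\xi\Big(1+\frac1{1-e^{-1/2}}\Big)\le700\xi\le\delta.$$

One decision makes at most $(|A|C)^H$ calls to Search, and each call uses $O(N^2(L+H))$ operations of its own. Since $C=(2|A|H\lambda)^{O(1)}$, the total is at most

$$L\,(2|A|H\lambda)^{O(H)}\exp\big(O(\epsilon\lambda(L+H))\big).\tag{10}$$

This also covers the computation of $\hat z$. Finally, $L+H=O(\tau\ell)$, which gives the stated cost. □

## 6 Drifting Near Optimality

To prove theorem 3, run the algorithm with $L=t_0+H$ and all $\theta_j=0$. An epoch starting at a time $t\le L$ then has $u=0$. By lemma 7, $\pi$ is the true conditional law of the hidden path, and $z=\prod_{j\le t}p_j/\hat p_j$. Hence $b=\beta_t$, and (1) gives

$$E\,D(\pi\|Q)=\sum_{j\le t}E\log w_j(s_j)-\sum_{j\le t}E\log\frac{p_j}{\hat p_j}\le\epsilon L.$$

Lemma 6 with $\eta=0$ gives $E\,D(\beta_t\|\hat\beta_t)\le\epsilon L$. All three conclusions of lemma 8 therefore hold, and nothing after that lemma used mixing. So lemma 13 applies to every such epoch.

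For $t\le t_0$, the first $H$ terms of (2) belong to these epochs and contribute at most $700\xi$. The remaining terms sum to $\gamma^H\mathrm{Loss}_{t+H}\le\xi$. The cost follows from (10). □

## 7 Planning without Correction

In this section we prove theorem 4. The upper bound uses the standard device of applying Pinsker's inequality once to a whole trajectory.

Fix a possible history $\rho$ of length $t$ and a policy $\mu$. Consider running $\mu$ for $k$ more steps and then drawing a state from the current belief state. Let $d_k$ be the divergence between the laws of this experiment in the true POMDP and in $\hat M$. Then

$$d_k=E\Big[\log\frac{P(\sigma)}{\hat P(\sigma)}+D(\beta_{t+k}\|\hat\beta_{t+k})\Big].$$

Lemma 6 and the accuracy of the simplifier give $d_{k+1}\le d_k+\epsilon$.

Now choose $k$ with probability $(1-\gamma)\gamma^k$. The mean reward of the final state is $(1-\gamma)V^\mu(\rho)$ in one experiment and $(1-\gamma)\hat V^\mu(\rho)$ in the other. By Pinsker's inequality,

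$$|V^\mu(\rho)-\hat V^\mu(\rho)|\le V_{\max}\sqrt{\tfrac12\Big(D(\beta_t\|\hat\beta_t)+\frac{\epsilon\gamma}{1-\gamma}\Big)}.$$

Apply this to an optimal policy and to $\mathcal A^\delta$. It follows that $V^*(\rho)-V^{\mathcal A^\delta}(\rho)$ is at most $\delta$ plus twice the right side. Averaging over $\rho$ with Jensen's inequality and lemma 6 proves the upper bound.

For the lower bound, let $h=\frac12\min(1,\sqrt{\epsilon/\eta})$. The state holds two bits $x,y$, the last action, and a flag for the initial state. There is only one observation. The reward is $R_{\max}$ when the last action equals $x\oplus y$, and zero otherwise.

With probability $\eta$ the pair is redrawn, with $x$ uniform and, independently, $x\oplus y=1$ with probability $\frac12\pm h$. The sign distinguishes the two POMDPs. Otherwise the pair is kept, except that on leaving the initial state it is drawn uniformly. Both POMDPs are $\eta$-mixing.

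The simplifier takes the product of the marginal of $y$ and the marginal of the other variables. At every positive time it makes the pair uniform, so $\hat M$ does not depend on the sign. The favored parity has true probability $\frac12+h_j$, where $h_j=h(1-(1-\eta)^j)$. The weight $w_j$ is $1+2\eta h$ on that parity and $1-2\eta h$ on the other. Therefore

$$E_{\beta_j}\log w_j\le E_{\beta_j}(w_j-1)=4\eta hh_j\le\epsilon.$$

An optimal policy is rewarded at time $j$ with probability $\frac12+h_j$. Any single policy, averaged over the two signs, is rewarded with probability $\frac12$. For $t\ge1/\eta$ its average loss is thus at least $\gamma V_{\max}h(1-1/e)$, which proves the lower bound. □

## 8 The Cost of Correction

In this section we prove theorem 5. In the construction, the simplifier occasionally discards information that can be recovered only by inverting a permutation.

Let $q=400\eta/\lambda$, so that $q\le\eta/2$ and $qm\le\epsilon$. There is one POMDP for each permutation $f$ of $\{0,1\}^m$. Its state holds a mode, two $m$-bit strings $x,y$, and the last action, which is a bit. The initial mode is *idle*.

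At each step, with probability $\eta$, the mode is reset to idle and $x,y$ are drawn independently and uniformly. This makes the POMDP $\eta$-mixing. Otherwise the state changes as follows.

- An idle state becomes *armed* with probability $q$, with $x$ uniform and $y=f(x)$. With probability $1-q$ it stays idle, with fresh independent uniform strings.
- An armed or *locked* state becomes locked and keeps its strings.

A locked state emits $y$, and all other states emit a blank. The reward is $R_{\max}$ in a locked state whose last action is the first bit of $x$, and zero elsewhere. The simplifier again separates $y$ from the other variables.

We first check its accuracy. After a blank, $\beta_j$ and $\tilde\beta_j$ are mixtures of the idle and armed distributions, with armed weight at most $q$. The marginal of $y$ is uniform. So $w_j=2^m$ on the possible armed states and $w_j=1$ on idle states, and (1) holds. After any other observation $y$ is known, and simplification changes nothing.

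The simplified belief states do not depend on $f$. Only a transition into an armed state involves $f$, and it can be sampled or checked with one evaluation. Hence every operation can be simulated with at most one evaluation of $f$.

Choose $f$ uniformly at random. The sequence of modes and observations is independent of $f$ and unaffected by actions. Condition on it, and consider a locked time by which the planner has made at most $T<2^m$ evaluations. We may assume that it has made exactly $T$, all distinct. It has found $x=f^{-1}(y)$ with probability $T/2^m$. Otherwise $x$ is uniform over the remaining strings. It therefore names the first bit of $x$ with probability at most

$$\frac T{2^m}+\Big(1-\frac T{2^m}\Big)\frac{2^{m-1}}{2^m-T}=\frac12+\frac T{2^m}.$$

Let $t=\lceil1/\eta\rceil+1$, and consider the times $t\le j<t+\lceil1/(1-\gamma)\rceil$. They satisfy $j+1\le4\tau$. A planner using at most $2^m/(16\tau)$ operations per step has $T\le2^m/4$ at these times. When the state is locked, it errs with probability at least $1/4$. Each error costs $\gamma(1-\eta)R_{\max}\ge R_{\max}/4$.

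At any time, the probability of not being idle is at most $\sum_{i\ge1}q(1-\eta)^i\le1/2$. So for $j\ge t$ the probability of being locked is at least

$$\frac q2\sum_{i=2}^j(1-\eta)^i\ge\frac{q(1-1/e)}{8\eta}\ge\frac q{13\eta}.$$

Averaged over $f$, this gives $\Delta_j\ge qR_{\max}/(208\eta)$ at the times considered. By (2), the average of $\mathrm{Loss}_t$ is at least

$$\frac{(1-1/e)\,qV_{\max}}{208\eta}>\frac{qV_{\max}}{400\eta}=\delta.$$

Some member of the family therefore has loss greater than $\delta$. □

## 9 Conclusion and Future Work

Under the assumptions of McAllester and Singh, the quality of the simplifier does not limit the quality of planning. A planner that can also sample backward through the two-slice network reaches any accuracy at every time, with a number of operations independent of the size of the POMDP.

Two gaps remain. The exponent in theorem 2 has a logarithmic factor that is absent from theorem 5. Also, when $\eta>1-\gamma$, our upper bounds depend on the horizon where our lower bounds depend only on the mixing time. The constants are far too large for direct use, and it would be interesting to know whether gradual correction helps with modest sample sizes.

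## A Proof of Lemma 12

As in [8], we show that the samples in every call are accurate and then use induction on depth. Put $\nu=K^{-6}$, and consider a call $\mathrm{Search}(\sigma,a)$ with $d=H-1-|\sigma|\ge1$. For each child define

$$e_i=(d-1)\,\mathrm{err}(\sigma_i)+2\nu,$$

$$F_i^-=\max(0,F(\sigma_i)-e_i),\qquad F_i^+=\min(4K^3,F(\sigma_i)+e_i).$$

The variables $F_i^\pm$ depend only on the $i$th observation and lie in $[0,4K^3]$. By (8), their means are within $(d-1)\,\mathrm{err}(\sigma)+2\nu$ of $G(\sigma,a)$.

Call steps 1 and 2 *accurate* if all the $\hat g_i$ and $\hat r_i$, and the averages over $i$ of $g(\sigma_i)$, $F_i^-$ and $F_i^+$, are within $\nu$ of the means they estimate. These are $2N+3$ averages of $N$ independent variables in $[0,4K^3]$. By Hoeffding's inequality, accuracy fails with probability at most

$$2(2N+3)\exp\Big(-\frac{N\nu^2}{8K^6}\Big)\le6CK^{19}e^{-CK/8}\le e^{-C}.$$

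The last step uses $C\ge2$ and $K\ge1000$.

Condition on accurate steps 1 and 2. Then $\bar g\le Z(\sigma)+2\nu$. Also $F_i^-\le2\hat g_i$, because $F(\sigma_i)\le2g(\sigma_i)$. For an index drawn in step 3, the variables

$$\bar g\,F_i^-/\hat g_i\qquad\text{and}\qquad\bar g\min(2\hat g_i,F_i^+)/\hat g_i$$

therefore lie in $[0,2\bar g]$. The first has mean $\frac1N\sum_iF_i^-$, and the second has mean at most $\frac1N\sum_iF_i^+$.

Call step 3 *accurate* if the average of the first variable over the $C$ draws is at most $\alpha\bar g$ below its mean, and that of the second is at most $\alpha\bar g$ above its mean. By Hoeffding's inequality this fails with probability at most $2e^{-C\alpha^2/2}$.

These events involve only the samples of the call itself. One decision makes at most $(|A|C)^H$ calls. By the choice of $C$, they are all accurate with probability at least $1-\alpha$. On that event we prove the lemma by induction on $d$.

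For $d=0$, both Search and $G$ are zero. For $d\ge1$, the induction hypothesis and the accuracy of $\hat g_i$ and $\hat r_i$ give $|\hat F-F(\sigma_i)|\le e_i$ for every draw. Since also $0\le\hat F\le2\hat g_i\le4K^3$, we have

$$F_i^-\le\hat F\le\min(2\hat g_i,F_i^+).$$

The returned value therefore lies between $\frac1N\sum_iF_i^--\alpha\bar g$ and $\frac1N\sum_iF_i^++\alpha\bar g$. This holds also when $\bar g=0$, since then every $F_i^-$ vanishes. Its distance from $G(\sigma,a)$ is thus at most

$$(d-1)\,\mathrm{err}(\sigma)+3\nu+\alpha(Z(\sigma)+2\nu)\le d\,\mathrm{err}(\sigma).\qquad□$$
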